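# A memory threshold for Gearhart–Koshy accelerated Kaczmarz methods on inconsistent tensor linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Gearhart–Koshy acceleration of the Kaczmarz method searches an affine space built from the last $\tau$ iterates. On consistent systems its convergence bound improves as $\tau$ grows. We ask how much memory the method can afford when the data are inconsistent, and answer this in exact arithmetic. Suppose that each slice equation is solvable and that each sweep contracts by a factor $q<1$. If $\tau>2/(1-q)$, then on every inconsistent system and from every initial point the method either breaks down or diverges exponentially. This holds for the incremental and shuffle-once orders, and almost surely under random reshuffling. For the incremental order the threshold is sharp up to one unit of memory: for every $\tau<2/(1-q)-1$ we construct an inconsistent system with a periodic orbit. For a fixed order we also give an exact formula for the iterates. It yields a companion sequence which, above the threshold, converges to the limit of the plain Kaczmarz method exactly as fast as the iterates diverge.

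## 1. Introduction

Measured data rarely satisfy an overdetermined system exactly, so it matters what a solver designed for consistent equations does when they are slightly inconsistent. We study this for the tensor system

$$\mathcal A*\mathcal X=\mathcal B,\qquad \mathcal A\in\mathbb R^{m\times\ell\times n},\quad \mathcal B\in\mathbb R^{m\times p\times n},\tag{1.1}$$

where $*$ is the $t$-product [6]. Matrix systems are the case $n=p=1$. The plain tensor Kaczmarz (TK) method [9] tolerates inconsistency. Its sweeps are contractions, so its iterates stay bounded in whatever order each sweep visits the slices.

Wang, Sun, Han and Xie [17] combined TK with the affine search of Rieger [12]. Their TKGK method uses the last $\tau$ iterates and runs with an incremental (IS), shuffle-once (SO) or random-reshuffling (RR) order. For consistent systems they proved linear convergence, with a bound that tightens as $\tau$ increases, and they left the design of a variant for inconsistent systems to future work.

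Every step of TKGK can be carried out whether or not (1.1) has a solution. We ask about the unmodified method: *is there an amount of memory beyond which it cannot survive any inconsistency at all?* There is, and it depends only on the contraction factor of a sweep.

### 1.1. Our contribution

Throughout, each slice equation is solvable on its own, arithmetic is exact, and $q\in(0,1)$ bounds the contraction factor of the sweeps in use. A breakdown is a step at which the search direction vanishes.

1. **Divergence.** If $2/(1-q)<\tau<\infty$, then on every inconsistent system and from every initial point, TKGK breaks down or diverges exponentially. This holds under IS and SO, and almost surely under RR. The growth factor is at least an explicit number $R_\tau>1$, which increases to $1/q$ (Theorem 3.1). For $\tau\ge 10/(1-q^2)$, the growth or the breakdown begins after a number of epochs that is logarithmic in the reciprocal of the noise level, in expectation under RR (Theorem 3.3).

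2. **Recovery.** Under IS and SO we express each iterate as a best approximation plus a multiple of an inverted residual (Theorem 4.2). The residual belongs to a companion point that needs no extra sweep. Above the threshold, the companion returns the TK limit at a breakdown, and otherwise its error is of the order of the reciprocal of the norm of the iterate (Theorem 4.3).

3. **Sharpness.** Under IS, for every $q$ and every $\tau<2/(1-q)-1$, some inconsistent system with contraction factor $q$ has a periodic orbit. For each $q$ this leaves exactly one value of $\tau$ undecided. The limiting growth factor $1/q$ is also optimal (Theorem 5.2).

### 1.2. Related work

The line search is due to Gearhart and Koshy [3], its affine form to Tam [14], and the version with memory to Rieger [12]. Hegland and Rieger [4] identified the full-memory method with a fixed order as a minimal-error Krylov method. They also remark that round-off eventually makes it unstable. The theory in these papers and in [17] assumes consistency. The behaviour of plain Kaczmarz methods without that assumption is classical [10, 15], and extended variants reach the least-squares solution [20].

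The closest negative results we know are the following. Thao [16] gives two disjoint affine subspaces on which memoryless extrapolated projections oscillate with period two. Lim, Liu and Roosta [8] show that the conjugate gradient method does not reach a least-squares solution of an inconsistent symmetric system, and they recover one at termination. Noise amplification in Craig's method is studied in [5]. Quartz, Liu and De Sterck [11] construct nonlinear contractions on which Anderson acceleration with memory at least two diverges. To our knowledge, no earlier result gives a memory threshold, or a divergence theorem for truncated memory that covers every inconsistent system and every initial point.

Several of our tools are borrowed. The Lyapunov sequences below are storage functions in the sense of Willems [18]. The auxiliary recurrence of Section 4 resembles the unnormalized Krylov recurrence of Forsgren and Odland [2], and its weights are those of minimal residual smoothing [1, 19]. Imitating a rotation by many nearby projections is a standard device; see [7].

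### 1.3. Organization

Section 2 recalls the method. Section 3 states the divergence results, Section 4 introduces the companion sequence, and Section 5 gives the examples that show sharpness. Section 6 concludes. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Basic notation

We treat tensors in $\mathbb R^{\ell\times p\times n}$ as vectors, write them in lower case, and use the Frobenius inner product and norm. Let $H_i=\{x:\mathcal A_{i::}*x=\mathcal B_{i::}\}$. We always assume $H_i\ne\emptyset$. Then

$$P_i(x)=x-\mathcal A_{i::}^\dagger*(\mathcal A_{i::}*x-\mathcal B_{i::})$$

is the orthogonal projection onto $H_i$, and (1.1) is inconsistent exactly when $\bigcap_iH_i=\emptyset$.

Let $\mathbb V=\operatorname{range}_K(\mathcal A^\top)$, which is the sum of the normal spaces of the $H_i$. For an initial point $x_0$ put $\mathbb H=x_0+\mathbb V$. All iterates lie in $\mathbb H$.

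For a permutation $\pi$ of $\{1,\dots,m\}$, the sweep from $x$ consists of the points $x^{(0)}=x$ and $x^{(i)}=P_{\pi(i)}(x^{(i-1)})$. With $s_i=x^{(i)}-x^{(i-1)}$, define

$$P_\pi(x)=x^{(m)},\qquad d_\pi(x)=P_\pi(x)-x,\qquad E_\pi(x)=\sum_{i=1}^m\|s_i\|^2,$$

$$\gamma_\pi(x)=\tfrac12E_\pi(x)+\tfrac12\|d_\pi(x)\|^2=\sum_{i=1}^m\langle s_i,\,x^{(i)}-x\rangle.\tag{2.1}$$

The quantity $E_\pi(x)$ is written $\|r_\pi(x)\|_F^2$ in [17]. On an inconsistent system it is positive for every $x$.

Let $T_\pi$ be the linear part of $P_\pi$, and let $\rho_\pi=\|T_\pi|_{\mathbb V}\|^2$. This is the convergence factor of [17]. It is less than one, because a vector whose norm is preserved by $T_\pi$ is orthogonal to $\mathbb V$. The function $E_\pi$ is the squared norm of an affine map. By Pythagoras' theorem, its quadratic part is $\|v\|^2-\|T_\pi v\|^2$.

### 2.2. The TKGK method

IS uses the identity permutation in every epoch. SO draws one permutation and keeps it. RR draws independent uniform permutations.

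Let $\mathfrak S$ be the set of permutations in use. It has one element under IS and under SO (we condition on the draw), and it contains all permutations under RR. We fix

$$q\in(0,1)\quad\text{such that}\quad \rho_\pi\le q^2\ \text{ for all }\pi\in\mathfrak S .$$

**Algorithm 1** (TKGK in Gram–Schmidt form [17]). Given $x_0$ and $1\le\tau\le\infty$, do the following for $k=0,1,\dots$

1. Choose $\pi_k$ and compute $d_k=d_{\pi_k}(x_k)$ and $\gamma_k=\gamma_{\pi_k}(x_k)$.
2. With $j_k=\max\{k-\tau+1,0\}$ and $h_{ik}=\langle u_i,d_k\rangle/\|u_i\|^2$, set $u_k=d_k-\sum_{i=j_k}^{k-1}h_{ik}u_i$.
3. If $u_k=0$, stop. Otherwise set $x_{k+1}=x_k+\gamma_ku_k/\|u_k\|^2$.

We call the event $u_k=0$ a *breakdown*. It includes the case $d_k=0$. On a consistent system it occurs only at a solution, whereas on an inconsistent system it occurs with $\gamma_k>0$. If $\tau>\dim\mathbb V$, a breakdown is unavoidable.

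Two properties of the steps $w_k=x_{k+1}-x_k$ hold without consistency.

**Lemma 2.1.** *As long as the steps are defined, $\langle w_i,w_k\rangle=0$ for $0<k-i<\tau$, and*

$$\|w_k\|^2=E_{\pi_k}(x_k)+\|x_{k+1}-P_{\pi_k}(x_k)\|^2.\tag{2.2}$$

## 3. Divergence above the memory threshold

Lemma 2.1 suggests where the threshold lies. At a large distance $r$ from the origin, (2.2) forces a step of length at least about $\sqrt{2(1-q)}\,r$. Since $\tau$ consecutive steps are orthogonal, together they move the iterate by at least about $\sqrt{2\tau(1-q)}\,r$. This exceeds the diameter $2r$ when $\tau(1-q)>2$. The orbit must then change scale, and inconsistency prevents it from shrinking indefinitely.

For $\tau\ge3$ and $R=e^s>1$, define

$$f_\tau(R)=\frac{R^{\tau-1}-R}{R^\tau-1}=\frac{\sinh((\tau/2-1)s)}{\sinh(\tau s/2)}=\cosh s-\sinh s\,\coth(\tau s/2).$$

Since $y\coth y$ increases for $y>0$, the function $f_\tau$ decreases strictly from $1-2/\tau$ to $0$. If $\tau>2/(1-q)$, the equation $f_\tau(R)=q$ therefore has a unique root $R_\tau>1$.

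**Theorem 3.1.** *Suppose that (1.1) is inconsistent, and let $x_0$ be arbitrary.*

*(a) Let $2/(1-q)<\tau<\infty$. Under IS and SO, and almost surely under RR, either Algorithm 1 breaks down or*

$$\liminf_{k\to\infty}\|x_k\|^{1/k}\ge R_\tau>1 .$$

*(b) Let $\tau=2/(1-q)$. Under IS and SO, either Algorithm 1 breaks down or $\|x_k\|\to\infty$.*

**Remark 3.2.** Neither the threshold nor $R_\tau$ depends on the size of the inconsistency. The last formula for $f_\tau$ shows that $R_\tau$ increases with $\tau$ and tends to $1/q$. Thus more memory tightens the convergence bound of [17] on consistent data, and raises the guaranteed rate of divergence on all other data.

A faster sweep gives a lower threshold. The value $\tau=5$ favoured in the experiments of [17] is above it whenever $q<3/5$. For $q=1/2$ one finds $R_5\approx1.72$.

Under RR, the proof of Theorem 3.1 waits for a long run of one permutation, which may take very long. With a constant factor more memory, no such wait is needed. Let $\Phi$ be the average of $E_\pi$ over $\pi\in\mathfrak S$, let $c$ be its minimizer on $\mathbb H$, and put $\eta^2=\max_{\pi\in\mathfrak S}E_\pi(c)$.

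**Theorem 3.3.** *Suppose that (1.1) is inconsistent and that $\tau\ge t:=\lceil10/(1-q^2)\rceil$. Let $N$ be the least nonnegative integer with $(3/2)^N\eta^2\ge\|x_0-c\|^2$. There is an index $k_0$ such that*

$$\|x_k-c\|^2\ge2t\eta^2\Bigl(1+\frac1{4t}\Bigr)^{k-k_0}$$

*for every $k\ge k_0$ at which $x_k$ is defined. Under IS and SO, $k_0\le t(N+12)$. Under RR, $\mathbb E\,k_0\le t(N+48m^2)$.*

**Remark 3.4.** Suppose that $\mathcal B=\mathcal A*x_*+\varepsilon\mathcal N$, with $x_*\in\mathbb H$ and $\mathcal N$ outside the range of $\mathcal A$. Then $c-x_*$ and $\eta$ are proportional to $\varepsilon$, so $tN=O(\log(1/\varepsilon)/(1-q))$ as $\varepsilon\to0$. This is the order of the number of epochs in which the bound $q^k$ reaches $\varepsilon$.

## 4. Recovering the Kaczmarz limit from the divergent iterates

In this section the order is fixed (IS or SO), and we drop the subscript $\pi$. Write $d(x)=g-Cx$ with $C=I-T$.

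Let $x^+$ be the fixed point of $P$ in $\mathbb H$. It is the limit of TK, and

$$(1-q)\|x-x^+\|\le\|d(x)\|\le(1+q)\|x-x^+\|\qquad(x\in\mathbb H).\tag{4.1}$$

Let $x^-$ be the fixed point in $\mathbb H$ of the sweep in the reverse order, whose linear part is $T^\top$. Put $\nu=\frac12E(x^+)$. The system is consistent exactly when $\nu=0$, and in that case $x^+=x^-$ is a solution.

**Lemma 4.1.** *For every $x$, we have $\gamma(x)=\langle d(x),x^--x\rangle+\nu$.*

So the line search aims at the limit of the reversed sweep, with a constant error $\nu$. We follow this error by applying the Gram–Schmidt coefficients to two more sequences.

**Algorithm 2** (TKGK with a companion sequence). Run Algorithm 1, and after Step 2 compute

$$\sigma_k=1-\sum_{i=j_k}^{k-1}h_{ik}\sigma_i,\qquad y_k=x_k-\sum_{i=j_k}^{k-1}h_{ik}y_i .$$

If $u_k=0$, return $y_k/\sigma_k$. Otherwise set

$$z_k=\frac1{S_k}\sum_{i=j_k}^k\frac{\sigma_i\,y_i}{\|u_i\|^2},\qquad S_k=\sum_{i=j_k}^k\frac{\sigma_i^2}{\|u_i\|^2}.$$

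The extra work is $O(\tau\ell pn)$ per epoch, the same order as Step 2. Let $\mathbb U_k=\operatorname{span}\{u_{j_k},\dots,u_k\}$. The search space of [17] is $\Pi_k=x_k+\mathbb U_k$.

**Theorem 4.2.** *Let the order be fixed, and let $\tau$ and $\mathcal B$ be arbitrary.*

*(a) If $u_k\neq0$, then $z_k\in\mathbb H$, $\|d(z_k)\|=S_k^{-1/2}\le\|d_k\|$, and*

$$x_{k+1}=\operatorname{proj}_{\Pi_k}(x^-)+\nu\,\frac{d(z_k)}{\|d(z_k)\|^2}.\tag{4.2}$$

*The last term lies in $\mathbb U_k$.*

*(b) If $u_k=0$, then $\sigma_k>0$ and $y_k/\sigma_k=x^+$.*

*(c) If $u_k\ne0$, then with $\bar\eta=\|d(x^-)\|+\sqrt\nu$,*

$$\min_{j\le k}\|d(z_j)\|\le2q^k\|x_0-x^-\|+\frac{2\bar\eta}{1-q}.$$

In the setting of Remark 3.4, $\bar\eta$ is proportional to $\varepsilon$. Hence, for every $\tau$, the best companion point reaches the noise level at rate $q$. Above the threshold the companion converges.

**Theorem 4.3.** *Let the order be fixed, let (1.1) be inconsistent, and let $2/(1-q)<\tau<\infty$. If there is no breakdown, then for all large $k$,*

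$$\nu\le\|d(z_k)\|\,\|x_{k+1}-x^-\|\le\sqrt2\,\nu .$$

*In particular, $\limsup_{k}\|z_k-x^+\|^{1/k}\le1/R_\tau<1$.*

With full memory, (4.2) describes the whole error curve. Let $\mathcal K_k=\operatorname{span}\{d_0,Cd_0,\dots,C^{k-1}d_0\}$.

**Corollary 4.4.** *Let the order be fixed and $\tau=\infty$. Before breakdown, $z_k$ is the $k$-th GMRES iterate [13] for $Cx=g$ started at $x_0$, and*

$$\|x_{k+1}-x^-\|^2=\operatorname{dist}(x^-,\,x_0+\mathcal K_{k+1})^2+\frac{\nu^2}{\|g-Cz_k\|^2}.$$

For $\nu=0$ this is the optimality property proved in [4]. For $\nu>0$ the first term is nonincreasing and the second is nondecreasing, so the error eventually grows because GMRES converges.

## 5. Sharpness of the threshold

The examples use systems whose sweep can be prescribed. Let $W$ be the cyclic shift on $\mathbb R^n$. We identify $\mathbb R^{2\times1\times n}$ with $\mathbb R^n\times\mathbb R^n$.

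**Lemma 5.1.** *Let $q\in(0,1)$, $\omega>0$ and $g,c\in\mathbb R^n$. For some $m$ there is an inconsistent system (1.1) with $\ell=2$, $p=1$ and solvable slices, whose IS sweep satisfies $\rho_\pi=q^2$ and*

$$P(x,0)=(qWx+g,\,0),\qquad E(x,0)=(1-q^2)\|x-c\|^2+\omega .$$

**Theorem 5.2.** *Let $q\in(0,1)$, and use IS.*

*(a) For every integer $1\le\tau<2/(1-q)-1$, there are an inconsistent system with $\rho_\pi=q^2$ and an initial point such that Algorithm 1 never breaks down and has period $2\tau$.*

*(b) For every sufficiently large $\tau$, there are an inconsistent system with $\rho_\pi=q^2$ and an initial point such that Algorithm 1 never breaks down and $\limsup_k\|x_k\|^{1/k}\le1/q$.*

**Remark 5.3.** The equation for $R_\tau$ reads $1-qR_\tau=(R_\tau-q)R_\tau^{1-\tau}$. Hence the bounds in Theorems 3.1(a) and 5.2(b) differ by an amount that is exponentially small in $\tau$.

Part (b) also shows that the divergent alternative in Theorem 3.1 does occur. Each $u_k$ is a rational function of $(\mathcal A,\mathcal B,x_0)$ where the slices have full rank. So, in the dimensions of that example, almost all data avoid breakdown under IS.

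## 6. Concluding remarks

Memory $\tau>2/(1-q)$ makes TKGK break down or diverge on every inconsistent system. Under IS, no threshold smaller by more than one has this property. For a fixed order, the divergent run still determines the TK limit through a short recurrence. That limit is in general not the least-squares solution.

Some questions remain open. We have not decided the single integer in $[\,2/(1-q)-1,\ 2/(1-q)\,)$. Sharpness is proved over all systems with a given $q$, and particular systems may diverge with less memory. We do not know whether the threshold is sharp under RR, or whether a convergent companion exists there. Finally, we have perturbed the data and not the arithmetic, so the floating-point behaviour of Algorithm 2 needs a separate analysis.

## 7. Appendix. Proof of the main results

### 7.1. Proof of Lemma 2.1 and a storage inequality

*Proof of Lemma 2.1.* By induction, $u_{j_k},\dots,u_{k-1}$ are pairwise orthogonal. So $u_k$ is the component of $d_k$ orthogonal to them, which proves the first claim. It also gives $\langle d_k,w_k\rangle=\gamma_k$. Hence

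$$\|w_k-d_k\|^2=\|w_k\|^2-2\gamma_k+\|d_k\|^2=\|w_k\|^2-E_{\pi_k}(x_k),$$

which is (2.2). ∎

Fix any centre $c\in\mathbb H$. Put $e_k=x_k-c$, with $e_k=e_0$ for $k<0$. For an integer $1\le t\le\tau$ and a number $R\ge1$, define

$$V_k=\sum_{j=1}^{t-1}R^{2j}\Bigl(\|e_k-e_{k-j}\|^2-(1+R^t)\|e_{k-j}\|^2\Bigr),\qquad S=\sum_{j=1}^tR^{2j}.$$

**Lemma 7.1.** *We have*

$$-(1+R^t)\sum_{j=1}^{t-1}R^{2j}\|e_{k-j}\|^2\le V_k\le(1+R^{-t})\sum_{j=1}^{t-1}R^{2j}\,\|e_k\|^2,\tag{7.1}$$

$$V_{k+1}-R^2V_k\ge S\|w_k\|^2-(1+R^t)\bigl(R^2\|e_k\|^2+R^t\|e_{k+1}\|^2\bigr).\tag{7.2}$$

*Proof.* Let $v_{k,j}=\|e_k-e_{k-j}\|^2-(1+R^t)\|e_{k-j}\|^2$. The inequality $-2\langle a,b\rangle\le R^{-t}\|a\|^2+R^t\|b\|^2$ gives $v_{k,j}\le(1+R^{-t})\|e_k\|^2$, and (7.1) follows.

For $0\le j\le t-1$, the step $w_k$ is orthogonal to $e_k-e_{k-j}$ by Lemma 2.1. Therefore $v_{k+1,j+1}=v_{k,j}+\|w_k\|^2$. Multiplying by $R^{2j+2}$ and summing over $j$ gives

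$$V_{k+1}+R^{2t}v_{k+1,t}=R^2V_k+R^2v_{k,0}+S\|w_k\|^2 .$$

Now use $v_{k,0}=-(1+R^t)\|e_k\|^2$ and the upper bound on $v_{k+1,t}$. ∎

### 7.2. Proof of Theorem 3.1

Assume that there is no breakdown. Fix $\pi\in\mathfrak S$. Under RR, the sequence $(\pi_k)$ almost surely contains arbitrarily long runs of $\pi$, and under IS and SO this is trivial. We use no other property of the sequence. The letters $K,K_1,K_2,\dots$ denote positive constants independent of $k$.

The quadratic part of $\gamma_\pi$ is $\|v\|^2-\langle T_\pi v,v\rangle$, which is positive definite on $\mathbb V$. Take as centre $c$ the minimizer of $\gamma_\pi$ on $\mathbb H$. By inconsistency, $\gamma_*:=\gamma_\pi(c)>0$.

**Step 1: lower bounds for the steps.** For $\pi'\in\mathfrak S$, let

$$Q_{\pi'}(x,y)=E_{\pi'}(x)+\|y-P_{\pi'}(x)\|^2 .$$

By (2.2), $\|w_k\|^2=Q_{\pi_k}(x_k,x_{k+1})$. The quadratic part of $Q_{\pi'}(c+e,c+e')$ is

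$$\|e\|^2+\|e'\|^2-2\langle T_{\pi'}e,e'\rangle .$$

Since $\mathfrak S$ is finite, the terms of lower order can be absorbed. For every $\epsilon>0$ there is a $K$ such that, for all $k$,

$$\|w_k\|^2\ge(1-\epsilon)\bigl(\|e_k\|^2+\|e_{k+1}\|^2\bigr)-2q\|e_k\|\|e_{k+1}\|-K.\tag{7.3}$$

For $\pi$ itself we can identify the terms of lower order. The gradient of $Q_\pi$ in $y$ at $(c,c)$ is $-2d_\pi(c)$. Since $Q_\pi(x,x)=2\gamma_\pi(x)$ is minimal at $c$, the gradient in $x$ along $\mathbb V$ is $2d_\pi(c)$. Hence, whenever $\pi_k=\pi$,

$$\|w_k\|^2\ge2\gamma_*-2\langle d_\pi(c),w_k\rangle+(1-q)\bigl(\|e_k\|^2+\|e_{k+1}\|^2\bigr).\tag{7.4}$$

**Step 2: exponential growth.** Take $t=\tau$ and $R=1$ in Lemma 7.1, and put

$$L_k=V_k+2\tau\langle d_\pi(c),e_k\rangle,\qquad\delta=\tau(1-q)-2 .$$

By (7.1),

$$-K_1\Bigl(1+\sum_{j=0}^{\tau-1}\|e_{k-j}\|^2\Bigr)\le L_k\le K_1\bigl(1+\|e_k\|^2\bigr).\tag{7.5}$$

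By (7.2) and (7.4), whenever $\pi_k=\pi$,

$$L_{k+1}-L_k\ge2\tau\gamma_*+\delta\bigl(\|e_k\|^2+\|e_{k+1}\|^2\bigr).\tag{7.6}$$

If $\delta=0$ and the order is fixed, then $L_k\to\infty$, and (7.5) proves part (b).

Now let $\delta>0$. We use (7.3) with a small $\epsilon$ in place of (7.4), and absorb the linear term in $L_k$. For every $k$ this gives

$$L_{k+1}-L_k\ge\tfrac\delta2\bigl(\|e_k\|^2+\|e_{k+1}\|^2\bigr)-K_2.\tag{7.7}$$

Summing $\tau$ of these inequalities and using the lower bound in (7.5), we get for $k\ge\tau$

$$L_k-L_{k-\tau}\ge-\tfrac\delta2\,(L_k/K_1+1)-\tau K_2 .$$

So there is a $K_3$ such that $L_k\le-K_3$ implies $L_k\ge L_{k-\tau}$. By induction, $L_k\ge\min\{-K_3,L_0,\dots,L_{\tau-1}\}$ for all $k$.

Thus $L_k$ is bounded below. By (7.6), it gains at least $2\tau\gamma_*$ in each epoch of a run of $\pi$, so $\sup_kL_k=\infty$. Once $L_k$ is large enough, (7.7) and the upper bound in (7.5) give

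$$L_{k+1}\ge\Bigl(1+\frac{\delta}{4K_1}\Bigr)L_k .$$

From then on $L_k$ grows geometrically. By (7.5), $\liminf_k\|e_k\|^{1/k}>1$.

**Step 3: the rate.** Suppose that $R:=\liminf_k\|e_k\|^{1/k}$ lies in $(1,R_\tau)$. We apply Lemma 7.1 with this $R$ and $t=\tau$. Insert (7.3) and the inequality $2\|e_k\|\|e_{k+1}\|\le R\|e_k\|^2+R^{-1}\|e_{k+1}\|^2$ into (7.2). This yields

$$V_{k+1}-R^2V_k\ge a\|e_k\|^2+b\|e_{k+1}\|^2-SK,$$

where

$$a=S(1-\epsilon-qR)-R^2(1+R^\tau),\qquad b=S(1-\epsilon-q/R)-R^\tau(1+R^\tau).$$

Since $S=R^2(R^{2\tau}-1)/(R^2-1)$, we have

$$\alpha:=a+R^2b=S\bigl[\,2R\,(f_\tau(R)-q)-\epsilon(1+R^2)\bigr].$$

As $f_\tau(R)>q$, we can choose $\epsilon$ so that $\alpha>0$. The sequence $G_k=V_k-b\|e_k\|^2-SK/(R^2-1)$ then satisfies

$$G_{k+1}\ge R^2G_k+\alpha\|e_k\|^2,\qquad G_k\le K_4\|e_k\|^2.\tag{7.8}$$

Suppose first that $G_k>0$ for some $k$. From then on $G_{k+1}\ge(R^2+\alpha/K_4)G_k$. This gives $\liminf_k\|e_k\|^{1/k}>R$, a contradiction.

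Otherwise $M_k:=-R^{-2k}G_k\ge0$ for all $k$, and (7.8) gives

$$M_k-M_{k+1}\ge\alpha R^{-2k-2}\|e_k\|^2.\tag{7.9}$$

For large $k$ we have $\|e_k\|\ge1$. Hence (7.1) and (7.9) give

$$M_{k+1}\le M_k\le K_5\sum_{j=0}^{\tau-1}R^{-2(k-j)}\|e_{k-j}\|^2\le K_6\,(M_{k+1-\tau}-M_{k+1}).$$

So $M_k$ decays geometrically. By (7.9), so does $R^{-2k}\|e_k\|^2$. This again contradicts the definition of $R$, and part (a) follows. ∎

### 7.3. Proof of Theorem 3.3

Use Lemma 7.1 with $R=1$, with the $t$ and $c$ of the theorem. Put $L_k=V_k+2\|e_k\|^2$. By (7.1), (7.2) and (2.2),

$$-2\sum_{j=1}^{t-1}\|e_{k-j}\|^2\le L_k\le2t\|e_k\|^2,\qquad L_{k+1}-L_k\ge\xi_k:=tE_{\pi_k}(x_k)-4\|e_k\|^2 .$$

The function $\sqrt{E_\pi}$ is the norm of an affine map. The triangle inequality therefore gives

$$\sqrt{1-q^2}\,\|e_k\|-\eta\le\sqrt{E_{\pi_k}(x_k)}\le\|e_k\|+\eta .$$

Also $\Phi(x_k)\ge\Phi(c)+(1-q^2)\|e_k\|^2$. Since $t(1-q^2)\ge10$, it follows that

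$$\|e_k\|^2-t\eta^2\le\xi_k\le2t\|e_k\|^2+2t\eta^2,\qquad\mathbb E[\xi_k\mid\pi_0,\dots,\pi_{k-1}]\ge t\Phi(c).\tag{7.10}$$

Let $k_0$ be the first $k\ge Nt$ at which $x_k$ is undefined or $L_k\ge4t^2\eta^2$. If $L_k\ge4t^2\eta^2$, then

$$L_{k+1}\ge L_k+\frac{L_k}{2t}-t\eta^2\ge\Bigl(1+\frac1{4t}\Bigr)L_k .$$

Together with $L_k\le2t\|e_k\|^2$, this proves the growth estimate. It remains to bound $k_0$.

For $k\ge t$, summing (7.10) gives $L_k-L_{k-t}\ge-L_k/2-t^2\eta^2$. Equivalently,

$$L_k+2t^2\eta^2\ge\tfrac23\,(L_{k-t}+2t^2\eta^2).$$

Since $L_0\ge-2t\|e_0\|^2$, we obtain $L_{Nt}\ge-3t^2\eta^2$ whenever $x_{Nt}$ is defined.

For $Nt\le k<k_0$, set $\xi_k'=t\eta^2$ if $\|e_k\|^2\ge2t\eta^2$, and $\xi'_k=\xi_k$ otherwise. By (7.10), $\xi_k'\le\min\{\xi_k,5t^2\eta^2\}$. Since $\eta^2\ge\Phi(c)$, the conditional mean of $\xi'_k$ is at least $t\Phi(c)$.

Consider a sum of the $\xi'_k$ that starts at $Nt$ and ends before $k_0$. Without its last term, it is at most an increase of $L$ from at least $-3t^2\eta^2$ to less than $4t^2\eta^2$. So the whole sum is at most $12t^2\eta^2$. Optional stopping and monotone convergence give

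$$\mathbb E(k_0-Nt)\le12t\,\eta^2/\Phi(c).$$

Under IS and SO, $k_0$ is deterministic and $\eta^2=\Phi(c)$.

Under RR it suffices to prove that $E_\pi(x)\le4m^2E_{\pi'}(x)$ for all $x,\pi,\pi'$. Let $D^2=\sum_i\operatorname{dist}(x,H_i)^2$. The sweep in the order $\pi'$ meets every $H_i$ within distance $\sqrt{mE_{\pi'}(x)}$ of $x$, so $D^2\le m^2E_{\pi'}(x)$. In the sweep in the order $\pi$, the vector $s_i$ is normal to $H_{\pi(i)}$. So (2.1) gives

$$\tfrac12E_\pi(x)\le\sum_i\langle s_i,P_{\pi(i)}(x)-x\rangle\le\sqrt{E_\pi(x)}\,D .$$

Hence $E_\pi(x)\le4D^2\le4m^2E_{\pi'}(x)$. ∎

### 7.4. Proofs for Section 4

*Proof of Lemma 4.1.* Relabel the slices so that $\pi$ is the identity. Let $\bar x_{m+1}=x^-$ and $\bar x_i=P_i(\bar x_{i+1})$, so that $\bar x_1=x^-$. Put $\bar s_i=\bar x_i-\bar x_{i+1}$.

Both $x^{(i)}$ and $\bar x_i$ lie in $H_i$, and both $s_i$ and $\bar s_i$ are normal to $H_i$. Since $\bar x_i=x^-+\sum_{j\ge i}\bar s_j$, equation (2.1) gives

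$$\begin{aligned}\gamma(x)=\sum_i\langle s_i,\bar x_i-x\rangle&=\langle d(x),x^--x\rangle+\sum_j\langle x^{(j)}-x,\bar s_j\rangle\\&=\langle d(x),x^--x\rangle+\sum_j\langle\bar x_j-x,\bar s_j\rangle .\end{aligned}$$

The last sum does not depend on $x$, because $\sum_j\bar s_j=0$. Taking $x=x^+$ shows that it equals $\gamma(x^+)=\nu$. ∎

*Proof of Theorem 4.2.* By induction, $u_k=\sigma_kg-Cy_k$ and $y_k\in\sigma_kx_0+\mathbb V$. We claim that

$$\langle u_i,x_j-x^-\rangle=\nu\sigma_i\qquad\text{for } i<j\le i+\tau.\tag{7.11}$$

By Lemma 2.1 it suffices to treat $j=i+1$. Assume (7.11) for $i<k$. Lemma 4.1 and $\langle d_k,w_k\rangle=\gamma_k$ give $\langle d_k,x_{k+1}-x^-\rangle=\nu$. Therefore

$$\langle u_k,x_{k+1}-x^-\rangle=\nu-\sum_{i=j_k}^{k-1}h_{ik}\nu\sigma_i=\nu\sigma_k,$$

which proves the claim.

(a) We have $d_k=u_k+\sum_ih_{ik}u_i$ and $1=\sigma_k+\sum_ih_{ik}\sigma_i$. The Cauchy–Schwarz inequality and orthogonality give $1\le\|d_k\|^2S_k$. In particular $S_k>0$, and $z_k\in\mathbb H$. Moreover,

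$$d(z_k)=\frac1{S_k}\sum_{i=j_k}^k\frac{\sigma_i\,u_i}{\|u_i\|^2},\qquad\|d(z_k)\|^2=\frac1{S_k}.$$

By (7.11), the orthogonal projection of $x_{k+1}-x^-$ onto $\mathbb U_k$ is $\nu S_kd(z_k)$. Since $\Pi_k=x_{k+1}+\mathbb U_k$, this is (4.2).

(b) If $d_k=0$, then $\sigma_k=1$. Otherwise $\gamma_k>0$ and $d_k=\sum_ih_{ik}u_i$. Then Lemma 4.1 and (7.11) give $\gamma_k=\nu\sigma_k$, so $\sigma_k>0$. In both cases $y_k/\sigma_k\in\mathbb H$ and $d(y_k/\sigma_k)=u_k/\sigma_k=0$.

(c) We may assume that $\|d(z_j)\|>\sqrt\nu$ for all $j<k$, since otherwise there is nothing to prove. As $P(x_j)\in\Pi_j$, equation (4.2) gives

$$\|x_{j+1}-x^-\|\le\|P(x_j)-x^-\|+\sqrt\nu\le q\|x_j-x^-\|+\bar\eta .$$

Hence $\|x_k-x^-\|\le q^k\|x_0-x^-\|+\bar\eta/(1-q)$. Finally, use $\|d(z_k)\|\le\|d_k\|\le\bar\eta+(1+q)\|x_k-x^-\|$. ∎

*Proof of Theorem 4.3.* By (4.2), the projection of $x_{k+1}-x^-$ onto $\mathbb U_k$ has norm $\nu/\|d(z_k)\|$. This proves the lower bound. For the upper bound we show that, for large $k$, this projection carries at least half of the squared norm.

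Use the notation of Step 2 in Section 7.2. Since $L_k\to\infty$, inequality (7.6) gives $L_k\ge\delta\|e_k\|^2$ for large $k$. Since $\|e_k\|\to\infty$, it follows that $V_k\ge\frac\delta2\|e_k\|^2$ for large $k$.

For $1\le j<\tau$, the vector $v=e_k-e_{k-j}$ lies in $\mathbb U_{k-1}$. The corresponding term of $V_k$ is

$$\|v\|^2-2\|e_k-v\|^2=2\|e_k\|^2-\|2e_k-v\|^2\le2\|e_k\|^2-4\operatorname{dist}(e_k,\mathbb U_{k-1})^2 .$$

Consequently,

$$\operatorname{dist}(e_k,\mathbb U_{k-1})^2\le\Bigl(\frac12-\frac{\delta}{8\tau}\Bigr)\|e_k\|^2 .$$

The vector $x_k-x^-$ differs from $e_k$ by a constant. So for large $k$ it satisfies the same inequality with the factor $\frac12$, which proves the upper bound. The rate follows from (4.1) and Theorem 3.1. ∎

*Proof of Corollary 4.4.* We have $d_k=d_0-C(x_k-x_0)$ and $x_k-x_0\in\mathbb U_{k-1}$. By induction $\mathbb U_k\subseteq\mathcal K_{k+1}$, and equality holds because $\dim\mathbb U_k=k+1$. Hence $\Pi_k=x_0+\mathcal K_{k+1}$, and the affine hull of $x_0,\dots,x_k$ is $x_0+\mathcal K_k$.

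The pairs $(y_i,\sigma_i)$ arise from the pairs $(x_i,1)$ by a unit triangular transformation. So this hull consists of the points $\sum_i\alpha_iy_i$ with $\sum_i\alpha_i\sigma_i=1$. Such a point has residual $\sum_i\alpha_iu_i$, of norm at least $S_k^{-1/2}$ by Cauchy–Schwarz. The point $z_k$ attains this bound, so it is the GMRES iterate. The formula is Pythagoras' theorem applied to (4.2). ∎

### 7.5. Proofs for Section 5

*Proof of Lemma 5.1.* For an angle $\theta$, a matrix $O\in\{I,W\}$ and a point $a\in\mathbb R^n$, let

$$\Lambda(\theta,O,a)=\{(a+\cos\theta\,v,\ \sin\theta\,Ov):v\in\mathbb R^n\}.$$

This is the set of pairs $(x,x')$ with $\sin\theta\,O(x-a)-\cos\theta\,x'=0$. Since $O$ is circulant, it is the solution set of one slice equation. Projecting from $\Lambda(\theta,O,a)$ onto $\Lambda(\theta',O,a)$ multiplies the parameter $v$ by $\cos(\theta-\theta')$.

Choose angles $0=\theta_0\le\dots\le\theta_J=90^\circ$ with $\prod_j\cos(\theta_j-\theta_{j-1})=\sqrt q$. This is possible by continuity: the product tends to $1$ for fine uniform partitions, and it vanishes when one increment is $90^\circ$.

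Put $c'=qWc+g$. Choose points $c=a_0,a_1,\dots,a_{J'}=c'$ with $\sum_j\|a_j-a_{j-1}\|^2=\omega$. To do so, subdivide the segment from $c$ to $c'$ finely and add one detour of suitable length.

List the slices in three groups.

1. The spaces $\Lambda(\theta_j,W,c)$ for $j=0,\dots,J$. They take $(x,0)$ to $(c,\sqrt q\,W(x-c))$ and contribute $(1-q)\|x-c\|^2$ to $E$.
2. The spaces $\Lambda(90^\circ,I,a_j)=\{a_j\}\times\mathbb R^n$ for $j=1,\dots,J'$. They replace the first component by $c'$ and contribute $\omega$.
3. The spaces $\Lambda(\theta_j,I,c')$ for $j=J-1,\dots,0$. They lead to $(c'+qW(x-c),0)$ and contribute $(q-q^2)\|x-c\|^2$.

This gives the stated $P$ and $E$. The first space is $\mathbb R^n\times\{0\}$, so $T(x,x')=(qWx,0)$. As $\|T\|=q<1$, the space $\mathbb V$ is the whole space and $\rho_\pi=q^2$. Since $E>0$ on the first space, the system is inconsistent. ∎

*Proof of Theorem 5.2.* Take $n=2\tau$, and omit the second component of the iterates, which stays zero. Let $v_0$ be the normalized difference of two coordinate vectors whose indices differ by $\tau$, and put $v_j=W^jv_0$. Then $v_{j+\tau}=-v_j$, and any $\tau$ consecutive $v_j$ form an orthonormal basis of one $W$-invariant subspace $\mathbb S$.

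(a) For $k\in\mathbb Z$ put $\hat x_k=v_k+\dots+v_{k+\tau-1}$. Then

$$W\hat x_k=\hat x_{k+1},\qquad\|\hat x_k\|^2=\tau,\qquad\hat w_k:=\hat x_{k+1}-\hat x_k=-2v_k .$$

Apply Lemma 5.1 with

$$g=(1-q)\hat x_0,\qquad c=-\frac{1-q}{1+q}\,\hat x_{-1},\qquad\omega=4-4\tau\,\frac{1-q}{1+q}.$$

The hypothesis on $\tau$ says exactly that $\omega>0$. Since $\|\hat x_{k+1}-\hat x_0\|=\|\hat x_k-\hat x_{-1}\|$,

$$E(\hat x_k)+\|\hat x_{k+1}-P(\hat x_k)\|^2=(1-q^2)\|\hat x_k-c\|^2+\omega+(1-q)^2\|\hat x_k-\hat x_{-1}\|^2 .$$

The terms containing $\langle\hat x_k,\hat x_{-1}\rangle$ cancel. What remains is $4\tau\frac{1-q}{1+q}+\omega=4=\|\hat w_k\|^2$. Expanding the square, this identity says that

$$\langle d(\hat x_k),\hat w_k\rangle=\gamma(\hat x_k)>0.\tag{7.12}$$

Start from $x_0=\hat x_0$, and suppose that $x_i=\hat x_i$ for $i\le k$. Then $u_i$ is a nonzero multiple of $v_i$ for $i<k$, and

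$$d_k=q\hat w_k-(1-q)(\hat x_k-\hat x_0).$$

If $k<\tau$, this vector lies in $\operatorname{span}\{v_0,\dots,v_k\}$. If $k\ge\tau$, it lies in $\mathbb S=\operatorname{span}\{v_{k-\tau+1},\dots,v_k\}$. In both cases $u_k$ is the component of $d_k$ along $v_k$. By (7.12), $u_k=\gamma_k\hat w_k/\|\hat w_k\|^2\neq0$, and so $x_{k+1}=\hat x_{k+1}$. The orbit has period $2\tau$.

(b) Apply Lemma 5.1 with $g=c=0$ and $\omega=2$. Then

$$d(x)=qWx-x,\qquad\gamma(x)=1+\|x\|^2-q\langle Wx,x\rangle .$$

Fix $\lambda\in(1,1/q)$. Let $\tau\ge2$ be so large that

$$\lambda^{-\tau}\le\tfrac12,\qquad2\lambda^{1-\tau}\le\frac{1-q\lambda}{\lambda-q}.$$

Choose $\epsilon>0$ with $2\epsilon^2\le\lambda^{-\tau}$. Put $a_j=\epsilon q^j$ for $0\le j<\tau$, and start from $x_0=\sum_{j<\tau}a_jv_j$.

Suppose that $x_k=\sum_{j=k}^{k+\tau-1}a_jv_j$ and that each earlier step $w_i$ was along $v_i$. The coefficient of $v_k$ in $d_k$ is $-(a_k+qa_{k+\tau-1})$. For $k<j<k+\tau$, the coefficient of $v_j$ is $qa_{j-1}-a_j$. This vanishes if $j<\tau$, while for $j\ge\tau$ the vector $v_j=-v_{j-\tau}$ is a stored direction. Hence

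$$u_k=-(a_k+qa_{k+\tau-1})\,v_k .$$

If $u_k\neq0$, then $w_k=-\mu_kv_k$, where

$$\mu_k(a_k+qa_{k+\tau-1})=\gamma(x_k),\tag{7.13}$$

and $x_{k+1}$ has the same form with $a_{k+\tau}=\mu_k-a_k$. Written out, (7.13) is

$$a_ka_{k+\tau}+q\sum_{j=k}^{k+\tau-1}a_ja_{j+1}=1+\sum_{j=k+1}^{k+\tau-1}a_j^2 .$$

Substituting this into the formula for $\gamma(x_{k+1})$ gives $\gamma(x_{k+1})=\mu_k(a_{k+\tau}+qa_{k+1})$. By (7.13) at step $k+1$,

$$\frac{\mu_{k+1}}{\mu_k}=\frac{1+q\beta_k}{q+\beta_k},\qquad\beta_k=\frac{a_{k+1}}{a_{k+\tau}}.\tag{7.14}$$

We prove by induction that

$$0<a_j\le\lambda^{j-k-\tau}\mu_k\qquad\text{for }k\le j<k+\tau.\tag{7.15}$$

For $k=0$ this holds because $\gamma(x_0)\ge1$, which gives $\mu_0\ge1/(2\epsilon)$.

Assume (7.15) at $k$. Then $a_k\le\mu_k/2$, so $\mu_k/2\le a_{k+\tau}<\mu_k$. It follows that $u_{k+1}\ne0$ and $0<\beta_k\le2\lambda^{1-\tau}$. By (7.14) and the choice of $\tau$,

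$$\lambda\le\mu_{k+1}/\mu_k\le1/q .$$

The left inequality, together with $a_{k+\tau}<\mu_k$, gives (7.15) at $k+1$.

Thus there is no breakdown, and $\|w_k\|=\mu_k\le q^{-k}\mu_0$ for all $k$. Summing the steps gives $\limsup_k\|x_k\|^{1/k}\le1/q$. ∎
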